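# Anytime-Valid $F$-Tests Without Normality: Exact and Efficient Sequential Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential $F$-test of Lindon, Ham, Tingley and Bojinov controls the Type I error uniformly over time when the errors of a linear model are Gaussian. Its extensions to other error laws are asymptotic. We construct a test supermartingale for the same hypothesis that is exactly valid for every design and all exchangeable errors, with no moment condition.

Under i.i.d. sampling the test is efficient in two regimes. For small effects and errors of finite variance, it behaves like the mixture likelihood ratio of an oracle who knows the error law and the nuisance coefficients. This holds in randomized experiments whenever the number of covariates is of smaller order than the sample size. In this limit the test matches the sequential $F$-test under Gaussian errors and stops strictly sooner under every other law. For fixed effects, its expected stopping time is asymptotic to $\log(1/\alpha)$ divided by a minimal mutual information, and no distribution-free test can do better. The construction takes a harmonic mean over pairwise comparisons of the design with permuted copies of itself.

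**Keywords:** Anytime-Valid Inference, Confidence Sequences, Permutation Tests, Test Supermartingales, Fisher Information, A/B Testing

## 1 Introduction

### 1.1 Why Drop Normality?

There are three reasons to want a sequential regression test that does not rest on the Gaussian model.

First, experimental outcomes are often skewed, discrete or heavy tailed. A sequential test inspects them from the start of the experiment, when a central limit theorem gives little protection.

Second, least squares discards information when the errors are not Gaussian. In a sequential experiment this loss is paid in running time.

Third, experimenters change the allocation between batches in response to earlier outcomes. The exact Gaussian theory treats the design as fixed.

### 1.2 Motivation

Consider testing $H_0:\delta=0$ in the model
$$y_i=x_i'\beta+z_i'\delta+\varepsilon_i,\qquad x_i\in\mathbb R^p,\quad z_i\in\mathbb R^d. \tag{1}$$
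Stack the first $n$ observations as $Y_n,X_n,Z_n$. Let $Q_n$ project onto the orthogonal complement of the columns of $X_n$, and let $\nu_n$ be its rank. Put $G_n=Z_n'Q_nZ_n$, $u_n=Z_n'Q_nY_n$ and $\varrho_n=Y_n'Q_nY_n$. For a positive definite $\Phi$, the statistic of Lindon et al. (2022) can be written as
$$B_n=\frac{\det(\Phi)^{1/2}}{\det(\Phi+G_n)^{1/2}}\left(1-\frac{u_n'(\Phi+G_n)^{-1}u_n}{\varrho_n}\right)^{-\nu_n/2}. \tag{2}$$
They use it once the design has full rank. We use (2) at all $n$, with $B_n=1$ if $\varrho_n=0$, which can only make their test stop sooner.

Their main theorem states that $\mathbb P[\exists n:B_n\ge1/\alpha]\le\alpha$ under $H_0$ if the errors are i.i.d. $N(0,\sigma^2)$. The bound can fail for other errors (Example 2.7). We give a replacement for $B_n$ with three properties.

1. It satisfies the same bound for all exchangeable errors and all designs, including designs adapted between blocks (Theorem 2.1).
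2. For small effects it is asymptotically as fast as $B_n$ under Gaussian errors, faster under every other law with finite variance, and as good as an oracle (Theorem 2.3).
3. For fixed effects it has the smallest expected stopping time, to first order as $\alpha\to0$, among distribution-free tests (Theorem 2.5).

Section 1.3 discusses earlier work and Section 1.4 fixes notation. Section 2 states the results, Section 3 sets out the lemmas behind them, and the appendices contain the proofs.

### 1.3 Literature Review

Exact sequential tests based on Gaussian invariance are studied by Pérez-Ortiz et al. (2024), Wang and Ramdas (2025) and, for vector outcomes, Lindon (2026). The latter paper and later versions of Lindon et al. (2022) also treat non-Gaussian data. They allow misspecified models, but their guarantees for such data are asymptotic in the sense of Waudby-Smith et al. (2024).

Nonasymptotic sequential methods exist under other assumptions. Some need sub-Gaussian errors (Abbasi-Yadkori et al., 2011; Ramdas and Martinez-Taboada, 2026). Others need the law of $z_i$ given $x_i$ (Grünwald et al., 2024). Ullah (2026) projects a confidence sequence for all the coefficients of a quantile regression. We know of no exact distribution-free sequential test of $H_0$ with property 2 or property 3.

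At a fixed sample size, tests valid under exchangeable errors are due to Lei and Bickel (2021), Wen et al. (2025) and Guan (2024); see also Hilbert et al. (2025) and Li et al. (2026). Guan's test is the closest to ours, and from it we take the idea of adjusting for both $X$ and a permuted copy of $X$. Its guarantee is $2\alpha$, and a product over blocks cannot afford a factor of two in every block. We avoid the factor by using an inequality on reciprocal matrices from decision analysis (Stein and Mizzi, 2007). When there is no nuisance regression, our block statistics include permutation $e$-values of the kind studied by Koning (2023).

Adaptation to an unknown error density goes back to Stone (1975) and Bickel (1982), and our score estimator is a constrained form of that of Cox (1985). Ram and Ramdas (2026) characterize the best growth rate against one specified alternative to a general i.i.d. null. They show that it can be smaller than the Kullback–Leibler distance to the null. In model (1) we attain that distance with one process for all the alternatives in Theorem 2.5.

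### 1.4 Notation

Let $w_i=(x_i',z_i')'$. We divide the observations into consecutive blocks of lengths
$$m_j=(2p+d)j,\qquad j=1,2,\dots$$
Put $n_j=m_1+\dots+m_j$ and $J(n)=\max\{j\ge0:n_j\le n\}$. Without a subscript, $Y$, $W=[X,Z]$, $\varepsilon$ and $m$ refer to one block. Inside the expectation of a scalar function, $\varepsilon$ is a single error. The $\sigma$-field $\mathcal F_j$ contains the data and the random permutations of the first $j$ blocks.

We write $P_A$ for the projection onto the columns of $A$, $\Pi$ for a permutation matrix, and $|\cdot|$ for the Euclidean or Frobenius norm. Scalar functions act on vectors coordinatewise. Mutual information is $\mathrm{MI}$ and differential entropy is $\mathrm{Ent}$. The Fisher information of a law $F$ is $\mathcal I=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $\mathcal I=\infty$ otherwise. For $\alpha\in(0,1)$ and a process $M$, let $\tau_\alpha(M)=\inf\{n:M_n\ge1/\alpha\}$.

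## 2 Main Results: Sequential Permutation $F$-Tests

A *contrast* is a measurable real function $a(Y;W,W^*)$ that compares two designs $W=[X,Z]$ and $W^*=[X^*,Z^*]$ and satisfies, for all $\Pi,b,b^*$,
$$\begin{aligned}
a(Y;W^*,W)&=-a(Y;W,W^*),\\
a(\Pi Y;\Pi W,\Pi W^*)&=a(Y;W,W^*),\\
a(Y+Xb+X^*b^*;W,W^*)&=a(Y;W,W^*).
\end{aligned}\tag{3}$$
In block $j$ let $\Pi_0=I$. Let $\Pi_1,\dots,\Pi_K$ be either fresh independent uniform permutations or a list of all the other permutations. Define
$$e_j(a)=\left[\frac1{K+1}\sum_{k=0}^K\exp\{-a(Y;W,\Pi_kW)\}\right]^{-1}. \tag{4}$$

**Theorem 2.1.** *Assume (1). Suppose that the errors of each block $j$ are exchangeable given $\mathcal F_{j-1}$ and the design of that block. Let $\mu$ be a probability measure, and let $a_j^\theta$ be contrasts depending measurably on $\theta$ and on $\mathcal F_{j-1}$. Put*
$$M_n=\int\prod_{j\le J(n)}e_j(a_j^\theta)\,\mu(d\theta). \tag{5}$$
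*If $\delta=0$, then for every $\beta$ the sequence $(M_{n_j})_{j\ge0}$ is a nonnegative $(\mathcal F_j)$-supermartingale starting at one, and*
$$\mathbb P[\exists n\in\mathbb N:M_n\ge1/\alpha]\le\alpha.$$

Thus $\min(1,1/M_n)$ is a sequential $p$-value. Let $M_n(\delta_0)$ be computed from the outcomes $y_i-z_i'\delta_0$. Applying the theorem at the true $\delta$ gives a confidence sequence.

**Corollary 2.2.** *The sets $C_n=\{\delta_0:M_n(\delta_0)<1/\alpha\}$ satisfy $\mathbb P[\forall n:\delta\in C_n]\ge1-\alpha$.*

We now choose the contrasts. For a function $\psi_j$, put
$$Q=I-P_{[X,X^*]},\qquad D=(Z-Z^*)'Q\,\psi_j(QY),\qquad D^c=\frac{D}{\max\{1,(D'\Phi^{-1}D)^{1/2}\}}. \tag{6}$$
Then $a_j^\xi=\xi'D^c$ satisfies (3). We use it in (5) with $\xi\sim N(0,\Phi^{-1})$ and $K=j$ random permutations in block $j$.

Set $\psi_1=0$ and $L_j=1+\log j$. For $j\ge2$ let $\hat F_j$ be the empirical law of the least squares residuals of $Y$ on $W$ in block $j-1$. We consider two choices of $\psi_j$.

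- The *least squares* process $M^{\rm LS}$ uses $\psi_j(t)=t/s_j$, where $s_j=\max\{(\int t^2d\hat F_j)^{1/2},1/L_j\}$.
- The *adaptive* process $M^{\rm AD}$ uses a maximizer of $\int\psi'\,d\hat F_j$ subject to $\int\psi^2d\hat F_j\le1$. The maximum is over functions for which $|\psi|$, $|\psi'|$ and the Lipschitz constant of $\psi'$ are at most $L_j$. A maximizer exists by the Arzelà–Ascoli theorem, and we fix a measurable choice.

Small effects are described by a sequence of problems indexed by $N\to\infty$, where $N$ is the order of the sample size needed for detection.

**Assumption S.**

- $\delta=h/\sqrt N$ and $\Phi=N\Phi_0$, with $d,h,\Phi_0$ fixed. The dimension $p$ is $o(N)$, and $\beta$ is arbitrary.
- The $w_i$ are i.i.d., $x_i$ contains an intercept, and $\mathbb E[z_i\mid x_i]$ is linear in $x_i$.
- The vector $v_i=z_i-\mathbb E[z_i\mid x_i]$ has a fixed positive definite covariance $\Sigma$, and $\mathbb E[|v_i|^4\mid x_i]$ is bounded by a fixed constant.
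- The errors are i.i.d. and independent of the design, with a fixed law $F$ of variance $\sigma^2\in(0,\infty)$.

This covers treatment indicators randomized with fixed probabilities, with no condition on the law of the covariates. For a standard Brownian motion $\mathbb W$ in $\mathbb R^d$, define
$$\Lambda(t,U)=\frac{\det(\Phi_0)^{1/2}}{\det(\Phi_0+t\Sigma)^{1/2}}\exp\{\tfrac12U'(\Phi_0+t\Sigma)^{-1}U\},\qquad U^\kappa_t=\Sigma^{1/2}\mathbb W_t+\kappa t\Sigma h.$$

**Theorem 2.3.** *Under Assumption S the following hold for every $T<\infty$.*

*(i) $\max_{n\le TN}|\log M_n^{\rm LS}-\log B_n|\to0$ in probability. At $n=\lfloor Nt\rfloor$, both processes converge in law on $[0,T]$ to $\Lambda(t,U_t^{1/\sigma})$.*

*(ii) If $\mathcal I<\infty$, then $M^{\rm AD}_{\lfloor Nt\rfloor}$ converges in law on $[0,T]$ to $\Lambda(t,U_t^{\sqrt{\mathcal I}})$. If $\mathcal I=\infty$ and $h\ne0$, it tends to infinity in probability for each $t>0$.*

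*(iii) Let $\mathcal I<\infty$ and $n=\lfloor Nt\rfloor$ with $t>0$. Let $\mathbb P_0$ be the law of $n$ observations when $\delta=0$. Let $\mathbb P_1$ be their law when $y_i=x_i'\beta+v_i'\xi/\sqrt{\mathcal I}+\varepsilon_i$, with $\xi\sim N(0,\Phi^{-1})$. Then $M_n^{\rm AD}-d\mathbb P_1/d\mathbb P_0\to0$ in $\mathbb P_0$-probability. Any statistics $E^*\ge0$ of these observations with $\mathbb E_0E^*\le1$ satisfy*
$$\limsup_{N\to\infty}\mathbb E_1\min(E^*/M_n^{\rm AD},c)\le1\quad\text{for every }c>0.$$

The competitor $E^*$ in (iii) may use $F$, $\beta$ and the law of the design. It need only be valid under the single null law $\mathbb P_0$.

**Corollary 2.4.** *Under Assumption S with $h\ne0$, for every $t>0$,*
$$\lim_{N\to\infty}\mathbb P[\tau_\alpha(M^{\rm AD})\le Nt]\ \ge\ \lim_{N\to\infty}\mathbb P[\tau_\alpha(B)\le Nt],$$
*with equality if and only if $F$ is Gaussian.*

For fixed effects we use a second family of contrasts. Let $\mathcal R$ be the countable set of right-continuous step functions with rational values and finitely many jumps, all at rational points. For $\rho\in\mathcal R$ put
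$$\ell_\rho(Y;A)=\min_c\sum_i\rho\big(y_i-(Ac)_i\big),\qquad a^\rho=\ell_\rho(Y;[X,W^*])-\ell_\rho(Y;[X^*,W]).$$
Each $a^\rho$ satisfies (3). Let $M^{\rm GR}$ be the process (5) built from these contrasts and all permutations, with any $\mu$ that charges every element of $\mathcal R$.

**Theorem 2.5.** *Fix $p,d,\beta,\delta$. Let the $w_i$ be i.i.d. with any law. Let the errors be i.i.d., independent of the design, with $\mathbb E\log(1+|\varepsilon|)<\infty$. Put*
$$\mathcal K=\inf_{b\in\mathbb R^p}\mathrm{MI}(w_1;\,y_1-x_1'b)\in[0,\infty].$$
*Then*
$$\frac{\log M_n^{\rm GR}}n\to\mathcal K\quad\text{a.s.},\qquad \lim_{\alpha\to0}\frac{\mathbb E\,\tau_\alpha(M^{\rm GR})}{\log(1/\alpha)}=\frac1{\mathcal K}.$$
*Every sequential test that has level $\alpha$ for all $\beta$ and all i.i.d. error laws has expected rejection time at least $\log(1/\alpha)/\mathcal K$. Moreover $\mathcal K>0$ unless $z_1'\delta$ is almost surely an affine function of $x_1$.*

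One process has all of these guarantees.

**Corollary 2.6.** *Let $\lambda=1/(2+\operatorname{tr}\Phi)$ and $E_n=(1-\lambda)M_n^{\rm AD}+\lambda M_n^{\rm GR}$. The conclusions of Theorems 2.1 and 2.5 hold for $E$. Under Assumption S with $h\neq0$,*
$$\liminf_{N\to\infty}\mathbb P[\tau_\alpha(E)\le Nt]\ge\lim_{N\to\infty}\mathbb P[\tau_\alpha(M^{\rm AD})\le Nt].$$

### 2.1 Sequential Permutation $t$-Tests

When $d=1$, the least squares process needs only the numbers
$$D_{jk}(\delta_0)=(Z-\Pi_kZ)'(I-P_{[X,\Pi_kX]})(Y-Z\delta_0)/s_j .$$
These are affine in $\delta_0$ and come from $j$ ordinary regressions in block $j$. The value $M_n^{\rm LS}(\delta_0)$ is then a one-dimensional Gaussian integral.

**Example 2.7.** Let $x_i=1$ and $\delta=0$, and let the errors be independent fair signs. When the outcomes are a nonconstant affine function of the $z_i$, equation (2) gives $B_n=(1+G_n/\Phi)^{(n-2)/2}$.

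For the design $(0,0,c)$ this happens at $n=3$ with probability $1/4$. For any $\alpha$ and $\Phi$, the Gaussian test therefore has Type I error at least $1/4$ when $c$ is large. For the balanced design $0,1,0,1,\dots$ it happens at an even $n$ with probability $2^{1-n}$, and $G_n=n/4$. The ratio of the Type I error to $\alpha$ is then unbounded as $\alpha\to0$. Our tests have level $\alpha$ in both cases.

As for speed, Theorem 2.3 says that $M^{\rm AD}$ behaves as $B_n$ would if the effect were multiplied by $\sigma\sqrt{\mathcal I}$. This factor is $\sqrt2$ for Laplace errors. It is infinite for exponential, uniform or discrete errors.

## 3 Theory

### 3.1 Reciprocal Matrices

The third identity in (3) removes $\beta$, but it does so separately for each pair of designs. There is thus no single statistic by which to rank all the permutations. The following known inequality (Stein and Mizzi, 2007) shows that pairwise comparisons are enough.

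**Lemma 3.1.** *If $A_{kl}>0$ and $A_{kl}A_{lk}=1$ for all $k,l$, then $\sum_k(\sum_lA_{kl})^{-1}\le1$.*

The lemma and Theorem 2.1 are proved in Appendix A.

### 3.2 Small Effects

Here Assumption S holds, and we consider only blocks with $n_j\le TN$. Because of the intercept we may assume $\mathbb E\varepsilon=0$. Constants $C$ do not depend on $N$ or $j$. The symbol $\eta_j$ denotes a deterministic sequence that tends to zero, does not depend on $N$, and may change from line to line.

The choice of block lengths gives
$$\frac p{m_j},\ \frac1{m_j},\ \frac{m_j}N,\ |\delta|\ \le\ \frac Cj,\qquad \max_j\frac{m_j}N\to0,\qquad\sum_j\frac{m_j\eta_j}N\to0. \tag{7}$$
The first bounds follow from $n_j=m_j(j+1)/2\le TN$. The first limit follows from $m_j^2\le2(2p+d)TN$. The last holds because $m_j/N\to0$ for each fixed $j$ and $\sum_jm_j\le TN$.

Let $\kappa_j=\int\psi_j'\,dF$. Define the target score $\varphi$ and the constant $\kappa$ as follows. For $M^{\rm LS}$, $\varphi(t)=t/\sigma$ and $\kappa=1/\sigma$. For $M^{\rm AD}$ with $\mathcal I<\infty$, $\varphi=-f'/(f\sqrt{\mathcal I})$ and $\kappa=\sqrt{\mathcal I}$. We call these the *finite cases*. In both, $\varphi$ has mean zero and variance one under $F$.

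**Lemma 3.2.** *In the finite cases, $\mathbb E\operatorname{Var}_F(\psi_j-\varphi)+\mathbb E|\kappa_j-\kappa|\le\eta_j$. For $M^{\rm AD}$ with $\mathcal I=\infty$, we have $\mathbb E\operatorname{Var}_F(\psi_j)\le C$, and $\mathbb E(c-\kappa_j)_+\le\eta_j$ for each fixed $c$.*

Let $V$ be the matrix with rows $v_i'$.

**Lemma 3.3.** *Condition on $\mathcal F_{j-1}$. Let $\Pi$ be uniform, and let $g\in L^2(F)$ have mean zero. With $W^*=\Pi W$, the vector $D$ in (6) can be written as*
$$D=(V-\Pi V)'g(\varepsilon)+R+H,$$
*where the first two terms have mean zero and*
$$\mathbb E|R|^2\le Cm\Big(\frac{L_j^2}j+\operatorname{Var}_F(\psi_j-g)\Big),\quad \mathbb E|H|^2\le\frac{CmL_j^2}j,\quad \mathbb E|H-m\kappa_j\Sigma\delta|\le\frac{CmL_j}{\sqrt{jN}}.$$

The remainder $R$ has mean exactly zero, so it produces no bias that could accumulate over blocks. This is why $p=o(N)$ suffices. Put
$$\hat U_n=N^{-1/2}\sum_{i\le n}v_i\varphi(\varepsilon_i)+\kappa\frac nN\Sigma h.$$
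The variables $|v_i\varphi(\varepsilon_i)|^2$ are uniformly integrable. By Donsker's theorem under the Lindeberg condition, $\hat U_{\lfloor Nt\rfloor}$ converges in law to $U_t^\kappa$.

**Proposition 3.4.** *In the finite cases, $\max_{n\le TN}|M_n-\Lambda(n/N,\hat U_n)|\to0$ in probability. The same holds for $B_n$, with $\varphi(t)=t/\sigma$ and $\kappa=1/\sigma$.*

The lemmas are proved in Appendix B and the proposition in Appendix C. Appendix D deduces Theorem 2.3 and Corollary 2.4.

### 3.3 Fixed Effects

At a fixed alternative, rare permutations dominate the average in (4). We control them with a bound on permanents.

**Lemma 3.5.** *Let $A$ be an $m\times m$ matrix with entries in $[a,b]\subset(0,\infty)$ and row means $\bar A_i$. Then*
$$\frac1{m!}\sum_\pi\prod_iA_{i\pi(i)}\le(em)^{b/a}\prod_i\bar A_i.$$

Let $(w,y)$ be one observation, and let $\tilde{\mathbb E}$ integrate over an independent copy $\tilde w=(\tilde x,\tilde z)$ of $w$. For bounded $\rho$ define
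$$\Psi(q)=\sup_{b,\gamma}\mathbb E\log\tilde{\mathbb E}\,q(y-x'b-\tilde w'\gamma),\qquad r(\rho)=-\mathbb E\rho(\varepsilon)-\Psi(e^{-\rho}).$$
Let $\Delta_j$ be the largest absolute difference, over open and closed half-spaces, between the empirical law of $(w,y)$ in block $j$ and its true law.

**Lemma 3.6.** *For $\rho\in\mathcal R$, $\ \log e_j(a^\rho)\ge m_jr(\rho)-Cm_j\Delta_j-C\log(em_j)$, where $C$ depends only on $\rho,p,d$.*

**Lemma 3.7.** *Under the assumptions of Theorem 2.5, $\sup_{\rho\in\mathcal R}r(\rho)\ge\mathcal K$, and the infimum defining $\mathcal K$ is attained.*

These lemmas, Theorem 2.5 and Corollary 2.6 are proved in Appendix E.

## 4 Discussion

Exact anytime-valid covariate adjustment does not require a Gaussian model. In the small-effect limit, dropping normality costs nothing when the errors are Gaussian and shortens the experiment when they are not.

The proof of Theorem 2.1 uses only that permutations form a finite group. With sign changes in their place, $M^{\rm LS}$ is exactly valid for independent symmetric errors with arbitrary unequal scales. We have not analysed the efficiency of that version.

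The results have limits. The statistic changes only at block ends, a delay of order $\sqrt{(p+d)n}$. The efficiency statements are asymptotic and assume an i.i.d. design, so $B_n$ may be preferable for small samples known to be Gaussian. Exchangeability does not identify the intercept, which therefore cannot be tested. Finally, $M^{\rm GR}$ averages over all permutations and serves to establish the optimal rate. The processes $M^{\rm LS}$ and $M^{\rm AD}$ are the ones intended for computation.

## A Validity

**Proof of Lemma 3.1.** Put $c_k=1/\sum_lA_{kl}$. Then
$$\sum_kc_k=\sum_{k,l}c_k^2A_{kl}=\frac12\sum_{k,l}\big(c_k^2A_{kl}+c_l^2A_{lk}\big)\ge\sum_{k,l}c_kc_l=\Big(\sum_kc_k\Big)^2.\qquad\square$$

**Proof of Theorem 2.1.** Condition on $\mathcal F_{j-1}$ and $W$, and fix $\theta$. Under $H_0$, the third identity in (3) lets us replace $Y$ by $\varepsilon$ in (4).

Let $\Gamma$ be an independent uniform permutation matrix and put $\Gamma_k=\Gamma\Pi_k$. Exchangeability lets us replace $\varepsilon$ by $\Gamma^{-1}\varepsilon$ without changing the law of $e_j$. By the second identity in (3),
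$$\mathbb E\,e_j=\mathbb E\frac{K+1}{\sum_lA_{0l}},\qquad A_{kl}=\exp\{-a(\varepsilon;\Gamma_kW,\Gamma_lW)\}.$$

With random permutations, $\Gamma_0,\dots,\Gamma_K$ are i.i.d. uniform. With the complete list, each $\Gamma_k$ is uniform and each row sum runs over the whole group. In either case all row sums have the same law, so
$$\mathbb E\,e_j=\mathbb E\sum_k\Big(\sum_lA_{kl}\Big)^{-1}.$$
The first identity in (3) makes $A$ reciprocal, and Lemma 3.1 gives $\mathbb E\,e_j\le1$.

The product in (5) is therefore a supermartingale for each $\theta$. So is the mixture, by Tonelli's theorem. Ville's inequality completes the proof, since $M_n$ is constant between block ends. $\square$

## B Estimates for One Block

**Proof of Lemma 3.2.** Let $j\ge2$, $m=m_{j-1}$ and $L=L_j$. Let $\omega$ be the Wasserstein-1 distance between $\hat F_j$ and $F$.

The residuals differ from the errors by $P_W\varepsilon$, and $\mathbb E|P_W\varepsilon|^2\le(p+d)\sigma^2$. The expected Wasserstein-1 distance between the empirical law of the errors and $F$ is at most $\int\min(m^{-1/2},2\sigma^2t^{-2})\,dt$. Hence
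$$\mathbb E\omega\le Cj^{-1/4}.$$

*Least squares.* Put $\hat s^2=\int t^2d\hat F_j$. By the law of large numbers and the bound on $P_W\varepsilon$, $\hat s\to\sigma$ in probability as $j\to\infty$, uniformly in $N$. Choose $c$ with $\mathbb E\min(\varepsilon^2,c^2)\ge\sigma^2/2$. Then $\hat s^2\ge\sigma^2/2-2c\omega$, so $\mathbb P[\hat s<\sigma/2]\le Cj^{-1/4}$. Since $\kappa_j=\min(1/\hat s,L)$, it follows that $\mathbb E(\kappa_j-1/\sigma)^2\le\eta_j$. This gives both claims.

*Adaptive.* The constraint on $\psi_j$ gives $\int\psi_j^2dF\le1+2L^2\omega$. By Huber (1981, Theorem 4.2), $\mathcal I$ is the supremum of $(\int g'dF)^2/\int g^2dF$ over compactly supported $C^1$ functions with $\int g^2dF>0$. By mollification we may take $g$ to be $C^2$.

For $c<\sqrt{\mathcal I}$, choose such a $g$ with $\int g^2dF<1$ and $\int g'dF>c$. For large $j$ it is feasible in the definition of $\psi_j$, except on an event of probability $O(j^{-1/4})$. When it is feasible, $\kappa_j\ge c-2L\omega$. In any case $\kappa_j\ge-L$. Thus $\mathbb E(c-\kappa_j)_+\le\eta_j$, which settles the case $\mathcal I=\infty$.

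If $\mathcal I<\infty$, integration by parts gives $\int\psi_j\varphi\,dF=\kappa_j/\sqrt{\mathcal I}$. Therefore
$$0\le\operatorname{Var}_F(\psi_j-\varphi)\le2+2L^2\omega-2\kappa_j/\sqrt{\mathcal I}.$$
In particular $\kappa_j\le\sqrt{\mathcal I}(1+L^2\omega)$. Both claims follow on letting $c\uparrow\sqrt{\mathcal I}$. $\square$

**Proof of Lemma 3.3.** Write $\psi=\psi_j$, $L=L_j$, $P=I-Q$ and $\tilde V=V-\Pi V$. The projection $P$ depends only on $(X,\Pi)$ and has rank at most $2p$. Since $\mathbb E[z\mid x]$ is linear,
$$Q(Z-\Pi Z)=Q\tilde V,\qquad QY=Q(\varepsilon+V\delta).$$
The decomposition therefore holds with
$$R=\tilde V'\{Q\psi(Q\varepsilon)-g(\varepsilon)\},\qquad H=\tilde V'Q\{\psi(Q\varepsilon+QV\delta)-\psi(Q\varepsilon)\}.$$

*The term $R$.* Given $(X,\varepsilon,\Pi)$, the rows of $V$ are independent and centered, with bounded second moments. For any vector $a$ determined by $(X,\varepsilon,\Pi)$, the variable $\tilde V'a$ thus has conditional mean zero and conditional second moment at most $C|a|^2$.

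Put $\bar\psi=\psi-\int\psi\,dF$. As $Q$ annihilates constants,
$$Q\psi(Q\varepsilon)-g(\varepsilon)=Q\{\psi(Q\varepsilon)-\psi(\varepsilon)\}-P\bar\psi(\varepsilon)+(\bar\psi-g)(\varepsilon).$$
The first two terms each have expected squared norm at most $2pL^2\sigma^2$. For the third it is $m\operatorname{Var}_F(\psi-g)$. This proves the bound on $R$.

*The term $H$.* We have $H=\tilde V'Q\Xi QV\delta$, where $\Xi$ is diagonal with entries
$$\chi_i=\int_0^1\psi'\big((Q\varepsilon)_i+s(QV\delta)_i\big)\,ds.$$
Hence $|H|\le2L|V|^2|\delta|$, and $\mathbb E|H|^2\le CL^2m^2/N\le CL^2m/j$.

It remains to show that $\mathbb E|\tilde V'Q\Xi QV-m\kappa_j\Sigma|\le CLm/\sqrt j$. We do this in three steps, each of which meets the bound by (7).

1. Deleting both copies of $Q$ changes the matrix by at most $L(|P\tilde V||V|+|\tilde V||PV|)$. Since $\mathbb E|PV|^2$ and $\mathbb E|P\Pi V|^2$ are at most $Cp$, the expected change is at most $CL\sqrt{pm}$.

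2. We have $|\chi_i-\psi'(\varepsilon_i)|\le L(|(P\varepsilon)_i|+|(QV\delta)_i|)$ and $\mathbb E\sum_i|\tilde v_i|^2|v_i|^2\le Cm$. By Cauchy–Schwarz, replacing $\chi_i$ by $\psi'(\varepsilon_i)$ costs at most $CL\sqrt{m(p+m|\delta|^2)}$ in expectation.

3. What remains is $\sum_i\psi'(\varepsilon_i)v_iv_i'-\sum_i\psi'(\varepsilon_i)v_{\pi(i)}v_i'$, where $\pi$ is the permutation given by $\Pi$. The first sum is within $CL\sqrt m$ of $m\kappa_j\Sigma$ in $L^2$. In the second sum, the fixed points of $\pi$ contribute at most $CL$ in $L^1$, because their expected number is one. Given $\pi$, every other term is centered and is correlated with at most one other term. These terms contribute at most $CL\sqrt m$. $\square$

## C Proof of Proposition 3.4

### C.1 The Permutation Processes

Write $\operatorname{av}$ for the average over $k=0,\dots,j$, and $D_{jk}$ for (6) with $W^*=\Pi_kW$. Put $\xi=u/\sqrt N$, so that $u\sim N(0,\Phi_0^{-1})$, and put $A_k=u'D^c_{jk}/\sqrt N$. The truncation in (6) gives $|A_k|\le C|u|$. Taylor expansion gives, uniformly for $u$ in a bounded set,
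$$\log e_j=\operatorname{av}A-\tfrac12\{\operatorname{av}A^2-(\operatorname{av}A)^2\}+O(\operatorname{av}|A|^3). \tag{8}$$

Let $S_{jk}=(\Pi_kV)'\varphi(\varepsilon)$. Lemmas 3.2 and 3.3, with $g=\varphi$, give
$$\mathbb E|D_{jk}-S_{j0}+S_{jk}|^2\le m_j\eta_j. \tag{9}$$
For $k=0$ the left side is zero. For $k\ne l$, the permutations $\Pi_k$ and $\Pi_l$ agree in one position on average, so $\mathbb ES_{jk}'S_{jl}=\operatorname{tr}\Sigma$. Consequently
$$\mathbb E|\operatorname{av}S_{jk}|^2\le Cm_j/j. \tag{10}$$

*Remainders.* Each $S_{jk}$ has the law of $S_{j0}$. The variables $|S_{jk}|^2/m_j$ are uniformly integrable. To see this, split $\varphi$ into a bounded centered part, which gives bounded fourth moments, and a centered part that is small in $L^2$. By (7) and (9),
$$\frac1N\sum_j\mathbb E\operatorname{av}\Big[|D_{jk}|^2\min\big(1,|D_{jk}|/\sqrt N\big)\Big]\to0.$$
Up to a constant, this bounds the expected sum of the remainders in (8). It also bounds the expected cost of replacing $D^c$ by $D$ in the other terms of (8).

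*Linear term.* By Lemma 3.3, the vectors $\operatorname{av}(D_{jk}-H_{jk})-S_{j0}$ are martingale differences, where $H_{j0}=0$. By Lemmas 3.2 and 3.3 and (10), their second moments are at most $m_j\eta_j$. Also
$$\mathbb E|\operatorname{av}H_{jk}-m_j\kappa\Sigma\delta|\le m_j\eta_j/\sqrt N.$$
Doob's inequality and (7) now give
$$N^{-1/2}\sum_{j\le J(n)}\operatorname{av}D_{jk}=\hat U_{n_{J(n)}}+o_P(1)=\hat U_n+o_P(1)$$
uniformly in $n\le TN$. The last step uses $n-n_{J(n)}=o(N)$ and the continuity of the limit of $\hat U$.

*Quadratic term.* By (9) and (10), the empirical covariance of $D_{j0},\dots,D_{jj}$ is within $m_j\eta_j$ of $\operatorname{av}S_{jk}S_{jk}'$ in $L^1$. The matrices $\operatorname{av}S_{jk}S_{jk}'/m_j$ are independent over $j$ and uniformly integrable, and they have mean $\Sigma$. The weights $m_j/N$ tend to zero uniformly, so the weak law of large numbers applies. The sum of the covariances over $j\le J(Nt)$, divided by $N$, thus tends to $t\Sigma$. The convergence is uniform in $t$ by monotonicity.

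We have shown that
$$\sum_{j\le J(n)}\log e_j=u'\hat U_n-\frac n{2N}u'\Sigma u+o_P(1),$$
uniformly in $n\le TN$ and in $u$ on bounded sets. For all $u$, Jensen's inequality gives $\log e_j\le\operatorname{av}A$. The sum is therefore at most $|u|\,O_P(1)$, with a bound that is uniform in $n$ and $u$. Large $u$ thus contribute negligibly to the Gaussian integral. Integrating over $u$ gives $\Lambda(n/N,\hat U_n)+o_P(1)$.

### C.2 The Gaussian Statistic

Here $V$ and $\varepsilon$ contain the first $n$ rows. Put $\varrho_n^0=\varepsilon'Q_n\varepsilon$ and $u_n^0=V'Q_n\varepsilon$. Then $G_n=V'Q_nV$ and $u_n=u_n^0+G_n\delta$.

Take $n=\lfloor Nt\rfloor$. The projections of $V$ and $\varepsilon$ onto the columns of $X_n$ have squared norm $O_P(p)$, and $|V\delta|=O_P(1)$. Hence
$$G_n/N\to t\Sigma,\qquad\varrho_n/N\to t\sigma^2,\qquad\varrho_n^0/N\to t\sigma^2$$
in probability. These limits are uniform in $t\le T$, because residual sums of squares increase with $n$. Also $u_n^0-V'\varepsilon=O_P(\sqrt p)$ for each fixed $t$.

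To make the last approximation uniform, pad the residual vectors $r_n=Q_n\varepsilon$ with zeros. For $l\le n$ we have $r_n'r_l=|r_l|^2$, so $|r_n-r_l|^2=\varrho_n^0-\varrho_l^0$. Conditionally on all the $x_i$ and $\varepsilon_i$, it follows that
$$\mathbb E|u_n^0-u_l^0|^4\le C(\varrho_n^0-\varrho_l^0)^2.$$
By Billingsley (1999, Theorem 10.2), this moment bound implies, under the same conditioning,
$$\mathbb P\Big[\max_{l\le i\le n}|u_i^0-u_l^0|\ge c\sqrt N\Big]\le\frac{C(\varrho_n^0-\varrho_l^0)^2}{c^4N^2}.$$
Sum this over windows of length $\gamma N$, and let $N\to\infty$ and then $\gamma\to0$. We obtain $\max_{n\le TN}|u_n/(\sigma\sqrt N)-\hat U_n|\to0$ in probability. Substitution in (2) proves the claim for $t_0N\le n\le TN$, for any $t_0>0$.

It remains to show that $\max_{n\le t_0N}|\log B_n|\to0$ in probability as $N\to\infty$ and then $t_0\to0$. The determinant factor tends to one. Put $\zeta_n=u_n'(\Phi+G_n)^{-1}u_n/\varrho_n$. Then
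$$0\le\zeta_n\le\frac CN\min\big(\operatorname{tr}G_n,\ |u_n|^2/\varrho_n\big),$$
and it suffices to show that $\nu_n\zeta_n$ is uniformly small.

Both $\nu_n$ and $G_n$ increase with $n$, and the conditional mean of $\operatorname{tr}G_n$ given the $x_i$ is at most $C\nu_n$. So $\nu_n\zeta_n=O_P(N^{-1/3})$ uniformly over the $n$ with $\nu_n\le N^{1/3}$. For the other $n$ it is enough to show that $\varrho_n\ge c\nu_n$ for some $c>0$, simultaneously and with probability tending to one.

For any fixed projection $Q$ of rank $\nu$, we claim that
$$\mathbb P[\varepsilon'Q\varepsilon\le c\nu]\le C/\nu. \tag{11}$$
Choose a bounded interval that has $F$-probability at least $1/2$ and on which the conditional variance $s^2$ is positive. Let $\mathcal G$ index the errors falling in it. By Chebyshev's inequality, $\sum_{i\in\mathcal G}Q_{ii}\ge\nu/4$ with probability at least $1-16/\nu$.

Now condition on $\mathcal G$ and on the errors outside it, and let $\bar\varepsilon$ be the conditional mean of $\varepsilon$. Then $\varepsilon'Q\varepsilon$ has mean $|Q\bar\varepsilon|^2+s^2\sum_{\mathcal G}Q_{ii}$ and variance at most $C(\nu+|Q\bar\varepsilon|^2)$. A second use of Chebyshev's inequality gives (11).

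Given the $x_i$, apply (11) at the first $n$ with $\nu_n=2^l$, for each $2^l\ge N^{1/3}/2$. The failure probabilities sum to $O(N^{-1/3})$. Monotonicity and the bound $\sqrt{\varrho_n}\ge\sqrt{\varrho_n^0}-O_P(1)$ complete the proof. $\square$

## D Efficiency for Small Effects

**Proof of Theorem 2.3.** The function $\Lambda$ is continuous, and it is bounded away from zero for $t\le T$. Proposition 3.4 therefore gives (i) and the first part of (ii).

Let $\mathcal I=\infty$ and $n=\lfloor Nt\rfloor$. Apply Lemma 3.3 with $g=\psi_j-\int\psi_jdF$. Together with Lemma 3.2, it gives $\mathbb E|D_{jk}|^2\le Cm_j$, and it shows that the centered parts of the $\operatorname{av}D_{jk}$ sum to $O_P(\sqrt N)$. We also have $|D-D^c|\le C|D|^2/\sqrt N$. So (8) gives, uniformly for $|u|\le1$,
$$\sum_{j\le J(n)}\log e_j\ge u'\Sigma h\sum_{j\le J(n)}\frac{m_j\kappa_j}N-O_P(1).$$
The sum on the right tends to infinity in probability, by Lemma 3.2 and (7). Integrating over $\{|u|\le1:u'\Sigma h\ge|\Sigma h|/2\}$ completes (ii).

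For (iii), work under $\mathbb P_0$, so that $h=0$. Let $\mathcal L(u)$ be the likelihood ratio for $\xi=u/\sqrt N$. We use local asymptotic normality for regression (Hájek and Šidák, 1967, Chapter VI). It states that if $\mathcal I<\infty$, $\max_i|a_i|\to0$ and $\sum a_i^2$ converges, then
$$\sum_i\log\frac{f(\varepsilon_i-a_i)}{f(\varepsilon_i)}=\sqrt{\mathcal I}\sum_ia_i\varphi(\varepsilon_i)-\frac{\mathcal I}2\sum_ia_i^2+o_P(1).$$
Applied conditionally on the design, with $a_i=v_i'u/\sqrt{N\mathcal I}$, it gives
$$\mathcal L(u)-\exp(u'\hat U_n-tu'\Sigma u/2)\to0$$
in probability.

The variables $\mathcal L(u)$ have mean at most one and their limit law has mean one, so they are uniformly integrable. On the event $\{|\hat U_n|\le c\}$, the difference above therefore tends to zero in $L^1$. Its $L^1$ norm on that event is at most $1+e^{c|u|}$. By dominated convergence in $u$, the density $\mathcal L$ of the absolutely continuous part of $\mathbb P_1$ satisfies
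$$\mathcal L=\Lambda(t,\hat U_n)+o_P(1)=M_n^{\rm AD}+o_P(1).$$

The limit law of $\mathcal L$ has mean one, so $\mathbb P_1$ is contiguous to $\mathbb P_0$ by Le Cam's first lemma. Thus $\mathcal L/M_n^{\rm AD}\to1$ under $\mathbb P_1$, and the singular part of $\mathbb P_1$ has mass tending to zero. On the absolutely continuous part, $E^*/\mathcal L$ integrates to at most $\mathbb E_0E^*\le1$. This proves (iii). $\square$

**Proof of Corollary 2.4.** On continuous paths $U:[0,t]\to\mathbb R^d$ define a norm by
$$\|U\|^2=\sup_{s\le t}\frac{U_s'(\Phi_0+s\Sigma)^{-1}U_s}{2\log(1/\alpha)+\log\det(I+s\Phi_0^{-1}\Sigma)}.$$
The process $\Lambda(s,U_s)$ stays below $1/\alpha$ on $[0,t]$ exactly when $\|U\|<1$.

Put $g(\kappa,r)=\mathbb P[\|U^\kappa\|<r]$. It is positive for $r>0$, since Wiener measure has full support. Gaussian measures are log-concave (Borell, 1974), so $g$ is log-concave in $(\kappa,r)$ and hence continuous. By Theorem 2.3, the two limits in the corollary are $1-g(\sqrt{\mathcal I},1)$ and $1-g(1/\sigma,1)$, where $g(\infty,1)=0$.

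The function $g(\cdot,1)$ is even and log-concave, and it tends to zero at infinity. It is real analytic by the Cameron–Martin formula. It is therefore strictly decreasing on $[0,\infty)$.

Finally, when $\mathcal I<\infty$, Cauchy–Schwarz applied to $-\int sf'(s)\,ds=1$ gives $\sigma^2\mathcal I\ge1$. Equality holds exactly when $f'/f$ is linear, that is, when $F$ is Gaussian. $\square$

## E Efficiency for Fixed Effects

**Proof of Lemma 3.5.** We adapt the entropy argument of Radhakrishnan (1997). The case $m=1$ is trivial. Draw $\pi$ with probability proportional to $\prod_iA_{i\pi(i)}$. Then $\log\operatorname{per}A$ equals the Shannon entropy of $\pi$ plus $\mathbb E\sum_i\log A_{i\pi(i)}$.

Reveal the values $\pi(i)$ in an independent uniform order. Let $T_i$ be the sum of $A_{il}$ over the columns $l$ still unused when row $i$ is reached. The chain rule for entropy and Gibbs' inequality give
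$$\log\operatorname{per}A\le\sum_i\mathbb E\log T_i.$$
Given $\pi$, and given that $k-1$ rows come after row $i$, the mean of $T_i$ is at most $b+\frac{k-1}{m-1}m\bar A_i\le b+k\bar A_i$. The index $k$ is uniform on $\{1,\dots,m\}$. By Jensen's inequality,
$$\log\operatorname{per}A\le\sum_i\frac1m\sum_{k=1}^m\log(b+k\bar A_i)\le\log m!+\sum_i\log\bar A_i+\frac ba\sum_{k=1}^m\frac1k.\qquad\square$$

**Proof of Lemma 3.6.** Put $q=e^{-\rho}$. The true coefficients give $\ell_\rho(Y;[\Pi X,W])\le\sum_i\rho(\varepsilon_i)$. Hence
$$\frac1{e_j}\le e^{\sum_i\rho(\varepsilon_i)}\,\frac1{m!}\sum_\pi\max_{b,\gamma}\prod_iq(y_i-x_i'b-w_{\pi(i)}'\gamma).$$

As $(b,\gamma)$ varies, the matrix with entries $q(y_i-x_i'b-w_l'\gamma)$ is constant on each face of an arrangement of $O(m^2)$ hyperplanes in $\mathbb R^{2p+d}$. It thus takes at most $Cm^{2(2p+d)}$ values. Bound the maximum by the sum over these values and apply Lemma 3.5 to each. This gives
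$$\log e_j\ge-\sum_i\rho(\varepsilon_i)-\sup_{b,\gamma}\sum_i\log\Big\{\frac1m\sum_lq(y_i-x_i'b-w_l'\gamma)\Big\}-C\log(em).$$

If a function of total variation $c$ is applied to a linear form in $(w,y)$, its empirical and true means differ by at most $c\Delta_j$. Apply this to $\rho(\varepsilon_i)$, then to the inner average, and then to the outer average. In the last application the function is $t\mapsto\log\tilde{\mathbb E}q(t-\tilde w'\gamma)$, whose total variation is at most that of $q$ divided by $\min q$. $\square$

**Proof of Lemma 3.7.** We first record a compactness fact. Every sequence $c_k$ in a Euclidean space has a subsequence and a vector $c$ such that, for each $a$, either $c_k'a\to c'a$ or $|c_k'a|\to\infty$.

This is clear if some subsequence is bounded. Otherwise pass to a subsequence with $c_k/|c_k|\to u$. Then $|c_k'a|\to\infty$ unless $a\perp u$. Project onto $u^\perp$ and use induction on the dimension.

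Consequently, for every continuous $g\ge0$ that vanishes at infinity, and for all $t$ and $a$,
$$\lim_kg(t-c_k'a)\le g(t-c'a). \tag{12}$$

*Step 1: smoothed errors.* Let $\zeta$ be an independent standard normal variable and let $s>0$. The density $f_s$ of $\varepsilon+s\zeta$ is bounded and continuous, and it vanishes at infinity. Its entropy is finite, by the logarithmic moment assumption and comparison with a Cauchy density. Put
$$H_s(b)=\mathrm{Ent}(y-x'b+s\zeta),\qquad I_s(b)=\mathrm{MI}(w;y-x'b+s\zeta)=H_s(b)-\mathrm{Ent}(\varepsilon+s\zeta),$$
and let $\mathcal K_s=\inf_bI_s(b)$.

Define $q_s(t)=\exp\mathbb E\log f_s(t+s\zeta)$. It is positive and continuous, because $-\log f_s$ grows at most quadratically. By Jensen's inequality it is bounded and vanishes at infinity. Also $\mathbb E\log q_s(\varepsilon)=-\mathrm{Ent}(\varepsilon+s\zeta)$.

The function $g_\gamma(t)=\tilde{\mathbb E}f_s(t-\tilde w'\gamma)$ is a probability density. Jensen's inequality gives
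$$\frac{\tilde{\mathbb E}q_s(t-\tilde w'\gamma)}{\exp\mathbb E\log g_\gamma(t+s\zeta)}\le\tilde{\mathbb E}\,\mathbb E\frac{f_s(t+s\zeta-\tilde w'\gamma)}{g_\gamma(t+s\zeta)}=1.$$
By Gibbs' inequality, for all $b$ and $\gamma$,
$$\mathbb E\log\tilde{\mathbb E}q_s(y-x'b-\tilde w'\gamma)\le\mathbb E\log g_\gamma(y-x'b+s\zeta)\le-H_s(b).$$

Choose $(b_k,\gamma_k)$ attaining $\Psi(q_s+1/k)$ to within $1/k$. Apply (12) to this sequence, with dominated convergence for $\tilde{\mathbb E}$ and the reverse Fatou lemma for $\mathbb E$. Since $\Psi(q_s+1/k)$ decreases in $k$, this gives
$$\lim_k\Psi(q_s+1/k)\le-\inf_bH_s(b).$$
The function $-\log(q_s+1/k)$ is a uniform limit of elements of $\mathcal R$, and $r$ is continuous in the uniform norm. Therefore $\sup_{\mathcal R}r\ge\mathcal K_s$.

*Step 2: removing the smoothing.* By the data processing inequality, $I_s(b)$ is nonincreasing in $s$, and $\mathcal K_s\le\mathcal K$. If some $\mathcal K_s$ is infinite we are done. Otherwise choose $b_k$ with $I_{1/k}(b_k)\le\mathcal K_{1/k}+1/k$. Pass to the subsequence and the vector $b$ given by the compactness fact.

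For fixed $s$,
$$H_s(b_k)=-\mathbb E\log\tilde{\mathbb E}f_s\big(\varepsilon+s\zeta+(z-\tilde z)'\delta+(x-\tilde x)'(\beta-b_k)\big).$$
By (12) and Fatou's lemma, $\liminf_kH_s(b_k)\ge H_s(b)$. Hence
$$\sup_{s'>0}\mathcal K_{s'}\ge\liminf_kI_{1/k}(b_k)\ge\liminf_kI_s(b_k)\ge I_s(b).$$
The vector $b$ does not depend on $s$. Mutual information is lower semicontinuous under weak convergence, so letting $s\to0$ gives
$$\mathcal K\ge\sup_s\mathcal K_s\ge\mathrm{MI}(w;y-x'b)\ge\mathcal K.$$
This proves both claims. $\square$

**Proof of Theorem 2.5.** *Attainment.* Fix $r_0<\mathcal K$, and use Lemma 3.7 to choose $\rho\in\mathcal R$ with $r(\rho)>r_0$. Let $J^*$ be the last $j$ with $\log e_j(a^\rho)<r_0m_j$, or zero if there is none.

The Vapnik–Chervonenkis inequality for half-spaces gives $\mathbb P[\Delta_j>c]\le Cm_j^Ce^{-c^2m_j/32}$. By Lemma 3.6, $\mathbb E\,n_{J^*}<\infty$. Since $\rho$ is bounded, $\log e_j\ge-Cm_j$ always. Thus, for all $j$,
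$$\log M^{\rm GR}_{n_j}\ge\log\mu(\{\rho\})+r_0n_j-Cn_{J^*}.$$
Consecutive block ends near $n$ are $O(\sqrt n)$ apart. Hence $\liminf n^{-1}\log M_n^{\rm GR}\ge r_0$ almost surely. If $r_0>0$, we also get
$$\limsup_{\alpha\to0}\frac{\mathbb E\tau_\alpha(M^{\rm GR})}{\log(1/\alpha)}\le\frac1{r_0}.$$
Now let $r_0\uparrow\mathcal K$.

*Converse.* Suppose $\mathcal K<\infty$, and let $b$ attain it. Let $\mathbb P_b$ be the law under which $w$ and $y-x'b$ keep their marginal laws but are independent. This is a null law with i.i.d. errors. The Kullback–Leibler divergence of the true law from it is $\mathcal K$ per observation.

Let $\tau$ be the rejection time of a level-$\alpha$ test, with $\mathbb E\tau<\infty$. Wald's identity and the data processing inequality give
$$\mathcal K\,\mathbb E\tau\ge-\log\mathbb P_b[\tau<\infty]\ge\log(1/\alpha).$$

Next let $\mathcal L_n$ be the likelihood ratio of the true law to $\mathbb P_b$ for $n$ observations. Any $M_n\ge0$ with null mean at most one satisfies $\mathbb P[M_n>n^2\mathcal L_n]\le n^{-2}$. The Borel–Cantelli lemma and the strong law of large numbers give $\limsup n^{-1}\log M_n\le\mathcal K$.

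Finally, if $\mathcal K=0$ then $y-x'b$ is independent of $w$. This forces $z'\delta+x'(\beta-b)$ to be almost surely constant. $\square$

**Proof of Corollary 2.6.** A convex combination of test supermartingales is a test supermartingale, so the conclusion of Theorem 2.1 holds for $E$. Since $E\ge\lambda M^{\rm GR}$, the attainment part of Theorem 2.5 holds for $E$, and the converse applies to it unchanged. Under Assumption S we have $\tau_\alpha(E)\le\tau_{(1-\lambda)\alpha}(M^{\rm AD})$ and $\lambda\to0$. The last claim follows from Theorem 2.3(ii) and the continuity of $g$ in Appendix D. $\square$
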